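# Sketched posterior sampling: every posterior fits in the signs of a fast transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sketch of the Fisher information gives cheap uncertainty scores, but no posterior samples. We prove that the transform used for sketching can itself produce them. Fix a Gaussian noise vector of length $(1+\varepsilon)p$ before seeing the data, and take any posterior on $p$ parameters with information gain $\Gamma$. One can choose $\tilde O_\varepsilon(\Gamma)$ signs in a subsampled randomized Fourier transform (SRFT) so that its output on that noise is a posterior sample, up to a small failure probability. No convexity, smoothness or low-rank structure is assumed. An oversampled variant needs only $(2+\varepsilon)\Gamma$ real coefficients, and no data-independent linear sketch, however dense, improves the constant 2. Both constructions take $\tilde O(p)$ memory and decoding time. The main tool is an inequality in Gaussian space. It turns a Johnson–Lindenstrauss guarantee about single vectors into a guarantee that the sketch meets any given set of sufficient prior mass.

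## 1 Introduction

Uncertainty estimates for a network with $p$ parameters are usually paid for in copies of the network. An ensemble of $N$ models stores $Np$ numbers, and so does a rank-$N$ Laplace approximation.

Sketched Lanczos (Miani et al., 2024) avoids this cost by splitting its summary in two. One part is a data-independent SRFT $S\in\mathbb R^{s\times p}$, which stores about $p$ numbers and is applied in $O(p\log p)$ time. The other is a data-dependent array whose size barely depends on $p$. Together they approximate the predictive variance of a linearized network. As its authors point out, they do not yield posterior samples.

We ask whether a posterior sample can have the form $\theta=S^\top c$, with $S$ a fast data-independent sketch and $c$ short. The same question underlies training in random subspaces, which uses fast transforms in practice (Li et al., 2018).

There are two obstacles. Sketching theory controls the norms of vectors, whereas a neural network posterior may live on an arbitrary nonconvex set. The tools that do handle arbitrary sets need a dense random matrix, whose $ps$ entries defeat the purpose.

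**This paper** overcomes both. An SRFT flips signs, applies a Fourier transform and discards some coordinates. We feed it a fixed noise vector and let the data *choose the signs*. The output is linear in the signs, and every posterior can be reached in this way.

| Sketch | Stored numbers | Time per product | Coefficients per sample |
|---|---|---|---|
| Signed SRFT (Theorem 3.2) | $(1+\varepsilon)p+O(s)$ | $O(p\log s)$ | $O(\Gamma\log^4\Gamma)$ signs |
| Block SRFT (Theorem 3.3) | $O(p\log^4s)$ | $O(p\log^5s)$ | $(2+\varepsilon)\Gamma$ reals, or $(4+\varepsilon)\Gamma$ signs |
| Lower bounds (Section 5) | $p-s$ | | $(2-o(1))\Gamma$ reals |

*Table 1: Costs for fixed $\varepsilon$, fixed failure probability and $1\ll\Gamma\ll p$.*

We make three contributions. (1) We give a second-moment condition under which a structured sketch samples every posterior. (2) We verify it for two fast transforms. (3) We show that the memory of the first and the size of the second are optimal, including their leading constants.

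## 2 Background

Logarithms are natural, arithmetic is exact, and $\|\cdot\|$ is the Euclidean or operator norm. Throughout, $0<\delta\le1/2$ and $\ell=\log(1/\delta)$.

### 2.1 Posteriors and information gain

After an affine change of variables, a Gaussian prior is $\mu=\mathcal N(0,I_p)$. By a *posterior* we mean any probability measure $\pi$ that has a density with respect to $\mu$.

**Definition 2.1 (Information gain).** A posterior has *information gain at most* $\Gamma\ge0$, at level $\delta$, if $\pi\{d\pi/d\mu>e^\Gamma\}\le\delta$.

Thus $\Gamma$ is a high quantile of a variable whose mean is $\mathrm{KL}(\pi\|\mu)$. Two examples hold at every level.

**Exact Bayesian classifiers.** If the likelihood is at most 1, we may take $\Gamma$ to be the negative log evidence.

**Laplace approximations.** Let $\mathbf G$ be the Generalized Gauss–Newton matrix and $\alpha$ the prior precision. After centering and scaling, the posterior is $\mathcal N(0,(I+\mathbf G/\alpha)^{-1})$, and we may take $\Gamma=\frac12\log\det(I+\mathbf G/\alpha)$. For an exponentially decaying spectrum, this is bounded independently of $p$.

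We will repeatedly use the variational inequality
$$\int\psi\,d\nu\le \mathrm{KL}(\nu\|\sigma)+\log\int e^{\psi}\,d\sigma, \tag{1}$$
which is an equality when $d\nu\propto e^\psi d\sigma$.

### 2.2 Sketching

Let $n\ge2$ be a power of two and let $H$ be the orthogonal $n\times n$ Walsh–Hadamard matrix, a real Fourier transform. Write $H_R$ for the rows indexed by $R$. Up to scaling, an SRFT is $H_R\operatorname{diag}(c)$ with random signs $c$ (Ailon and Chazelle, 2009). We use two known facts.

**Theorem 2.2 (Rudelson and Vershynin, 2008, Section 3).** There is an absolute constant $c_0>0$ with the following property. Let $0<\rho<1$ and suppose $k=\lfloor c_0\rho n/\log^4n\rfloor\ge1$. Put each index in $R$ independently with probability $\rho$. Then, with probability at least $0.9$,
$$\tfrac78\rho\|x\|^2\le\|H_Rx\|^2\le\tfrac98\rho\|x\|^2\quad\text{for all $k$-sparse }x. \tag{2}$$

We call such a set $R$ *$\rho$-good*. Taking $x$ to be a coordinate vector shows that $\frac78\rho n\le|R|\le\frac98\rho n$. A good set is fixed once and serves all posteriors.

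**Theorem 2.3 (Krahmer and Ward, 2011, Theorem 3.1, for one vector).** If (2) holds, $x\in\mathbb R^n$ is fixed and $c$ is uniform on $\{\pm1\}^n$, then
$$\Pr\big(\|H_R\operatorname{diag}(c)x\|^2<\tfrac\rho2\|x\|^2\big)\le4e^{-k/40}.$$

## 3 Method

We first describe the two sketches and state what they achieve. We then give the lemmas behind these results and apply them to uncertainty scores.

### 3.1 Sketched sampling

**Definition 3.1 (Noise sketch).** A *noise sketch* consists of a compact set $T\subset\mathbb R^s$, a probability measure $\sigma$ on $T$, and a linear map $c\mapsto M(c)\in\mathbb R^{p\times P}$ such that $M(c)M(c)^\top=I_p$ for all $c\in T$. Given noise $g\sim\mathcal N(0,I_P)$, its sketch matrix $S_g\in\mathbb R^{s\times p}$ is defined by
$$S_g^\top c=M(c)g.$$
The sketch *samples $\pi$ with failure probability $\beta$* if some randomized procedure, given $g$, outputs a vector $\theta$ of law exactly $\pi$ and, with probability at least $1-\beta$, also outputs $c\in T$ with $\theta=S_g^\top c$. Probabilities are over $g$ and the coins of the procedure.

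For a fixed $c\in T$, the vector $S_g^\top c$ is a prior sample. The data enter only through the choice of $c$.

**Signed SRFT.** Let $R\subset\{1,\dots,s\}$ be $\rho$-good. These are the coordinates we *discard*. Let $\sigma$ be uniform on $T=\{\pm1\}^s$. The noise consists of $q=\lceil p/(s-|R|)\rceil$ chunks $g_j\in\mathbb R^s$, and $M(c)g$ is given by the first $p$ entries of
$$\big(H_{R^c}\operatorname{diag}(c)\,g_1,\ \dots,\ H_{R^c}\operatorname{diag}(c)\,g_q\big).$$
All chunks share the same signs.

**Theorem 3.2 (Signs suffice).** There is an absolute constant $C$ such that the following holds. Let $0<\rho\le1/4$, and let $s\ge2$ be a power of two with
$$s/\log^4s\ \ge\ C\rho^{-2}(\Gamma+\ell).$$
For every $p$, the signed SRFT samples every posterior of information gain at most $\Gamma$ with failure probability $2\delta$. Its noise has at most $(1+4\rho)p+s$ entries, and both $S_g$ and $S_g^\top$ can be applied in $O((p+s)\log s)$ time.

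**Block SRFT.** Oversampling removes the logarithms from $s$. Take $V\in\mathbb R^{Q\times p}$ with orthonormal columns, and a map $h:\{1,\dots,Q\}\to\{1,\dots,m\}$ that groups its rows into $m$ blocks. Block $b$ has a unit coefficient vector $c_b\in\mathbb R^d$. Thus $s=md$, and $\sigma$ is uniform on $T=(\mathbb S^{d-1})^m$. The noise is $g_1,\dots,g_Q\in\mathbb R^d$, and
$$M(c)g=V^\top\big(\langle g_i,c_{h(i)}\rangle\big)_{i\le Q}. \tag{3}$$
We will build $V$ from subsampled Hadamard matrices.

**Theorem 3.3 (Optimal size at Fourier cost).** For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for all $p,\Gamma,\delta$, there is a sketch of the form (3) with
$$s\le(2+\varepsilon)\Gamma+C_\varepsilon\ell$$
that samples every posterior of information gain at most $\Gamma$ with failure probability $2\delta$. It stores $O_\varepsilon((p+s)\log^4s)$ numbers, and both $S_g$ and $S_g^\top$ can be applied in $O_\varepsilon((p+s)\log^5s)$ time. The same holds with $T=\{\pm1\}^s$ if $2+\varepsilon$ is replaced by $4+\varepsilon$.

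### 3.2 The capacity of a sketch

Discarding coordinates is essential. If $P=p$, then $\|M(c)g\|=\|g\|$ for every $c$, so the coefficients cannot even change the norm of the sample. More generally, we want every direction of the noise to be partly discarded, even when the law of $c$ is strongly biased. The next definition measures this.

**Definition 3.4 (Capacity).** A noise sketch has *capacity $\Psi$ at budget $\Lambda$* if there is a nonincreasing function $w:[0,\Lambda]\to(0,1]$ with $\int_0^\Lambda w=\Psi$ such that
$$\int\|M(c)e\|^2\,d\nu(c)\le1-w(K) \tag{4}$$
for all $K\le\Lambda$, all unit $e\in\mathbb R^P$ and all probability measures $\nu$ with $\mathrm{KL}(\nu\|\sigma)\le K$.

Condition (4) concerns the norm of one vector at a time. Our main lemma shows that it controls arbitrary sets (proof in Appendix A.1).

**Lemma 3.5 (Capturing large sets).** Suppose a noise sketch has capacity $\Psi$ at budget $\Lambda$. Let $\varphi:\mathbb R^p\to[0,1]$ be Borel with $\int\varphi\,d\mu\ge e^{-\gamma}$, where $0<\gamma<\Psi$. Then
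$$\Pr_g\Big(\int\varphi(S_g^\top c)\,d\sigma(c)<e^{-\Lambda}\Big)\le\exp\big(-(\sqrt\Psi-\sqrt\gamma)^2\big).$$

The proof reveals the noise along a Brownian path and follows a free energy over $c$. While the Gibbs measure remains spread out, (4) gives the free energy a positive drift. If the Gibbs measure concentrates, lowering the temperature raises the free energy by a definite amount. These amounts add up to the capacity.

To pass from sets to samples, we run the greedy rejection sampler of Harsha et al. (2010) on dependent proposals.

> **Algorithm 1: Sketched sampling**
>
> **Input:** noise $g$, posterior $\pi$, budget $\Lambda$, level $\delta$.
>
> 1. Set $r_1=d\pi/d\mu$ and $L=\lceil e^\Lambda\ell\rceil$. Draw $c_1,\dots,c_L$ independently from $\sigma$, and let $\theta_t=S_g^\top c_t$.
> 2. For $t=1,\dots,L$:
>    - Let $z_t(\theta)=\Pr(\text{round $t$ is reached}\mid\theta_t=\theta)$, where the probability is also over $g$.
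>    - Return $(c_t,\theta_t)$ with probability $\min\{1,r_t(\theta_t)/z_t(\theta_t)\}$, read as 1 if $z_t(\theta_t)=0$.
>    - Set $r_{t+1}=(r_t-z_t)_+$.
> 3. On failure, return an uncompressed $\theta$ with $\mu$-density proportional to $r_{L+1}$.

The functions $r_t$ and $z_t$ are deterministic: they depend on $\pi$ but not on the realized noise.

**Lemma 3.6 (From capture to sampling).** If $\sqrt\Psi\ge\sqrt{\Gamma+\ell}+\sqrt\ell$, then Algorithm 1 samples every posterior of information gain at most $\Gamma$ with failure probability $2\delta$.

The proof is in Appendix A.2. It remains to estimate capacities, which we do in Appendix B.

**Lemma 3.7 (Capacity of the signed SRFT).** If (2) holds with $k\ge600$, the signed SRFT has capacity $\rho k/400$ at budget $k/100$.

For $x\in\mathbb R^Q$, let $x_b$ denote its restriction to the block $h^{-1}(b)$. We call $(V,h)$ *$\eta$-flat* if
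$$\sum_{b=1}^m\big(\|(Vy)_b\|-m^{-1/2}\big)_+^2\le\eta^2\quad\text{for every unit }y. \tag{5}$$
This is an uncertainty principle: every parameter direction is spread evenly over the blocks.

**Lemma 3.8 (Capacity of flat sketches).** For every $\varepsilon>0$ there are $\eta>0$ and $d$ such that every $\eta$-flat sketch (3) with $m\ge\eta^{-2}$ has capacity at least $s/(2+\varepsilon)$ at some budget. With $d=1$, the same holds with $s/(4+\varepsilon)$.

**Lemma 3.9 (Fast flat isometries).** For every $\eta\in(0,1)$, every $m\ge m_0(\eta)$ and every $p$, there is an $\eta$-flat pair $(V,h)$ with $Q=O_\eta((p+m)\log^4m)$. It is stored in $O(Q)$ numbers, and $V$ and $V^\top$ can be applied in $O(Q\log m)$ time.

*Proof of Theorem 3.2.* For $C$ large, $k=\lfloor c_0\rho s/\log^4s\rfloor$ satisfies $k\ge600$ and $\rho k/400\ge2\Gamma+4\ell$. Since $2\Gamma+4\ell\ge(\sqrt{\Gamma+\ell}+\sqrt\ell)^2$, Lemmas 3.6 and 3.7 apply. The noise has $qs\le p/(1-2\rho)+s\le(1+4\rho)p+s$ entries, and each product takes $q$ Hadamard transforms of length $s$. ∎

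*Proof of Theorem 3.3.* Take $\eta$ and $d$ from Lemma 3.8 with $\varepsilon/2$, and $(V,h)$ from Lemma 3.9. Choose the least $m\ge\max\{m_0(\eta),\eta^{-2}\}$ such that
$$\frac{md}{2+\varepsilon/2}\ge\Big(1+\frac\varepsilon{10}\Big)(\Gamma+\ell)+\Big(1+\frac{10}\varepsilon\Big)\ell.$$
The right side is at least $(\sqrt{\Gamma+\ell}+\sqrt\ell)^2$, so Lemma 3.6 applies. The bound on $s=md$ follows because $\ell\ge\log2$. The noise has $Qd$ entries, and each product costs $O(Q(d+\log m))$. For signs, take $d=1$ and replace $2+\varepsilon/2$ by $4+\varepsilon/2$. ∎

### 3.3 Sketched ensembles

An uncertainty score needs several samples, but pairwise independence is enough. Store two independent uniform vectors $\xi,\xi'\in[0,1)^P$. Obtain $g^{(i)}$ by applying the Gaussian quantile function to each entry of $\xi+i\xi'\bmod1$.

For $i\ne j$, the map $(\xi,\xi')\mapsto(\xi+i\xi',\xi+j\xi')$ is a surjective endomorphism of the torus, so it preserves the uniform measure. Hence the $g^{(i)}$ are pairwise independent standard Gaussians. Running Algorithm 1 on each, with independent coins, gives pairwise independent exact samples $\theta_1,\dots,\theta_N$. With probability at least $1-2N\delta$, all are represented by coefficients $c^{(i)}$.

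**Approximation quality.** For every $\psi\in L^2(\pi)$, the average $N^{-1}\sum_i\psi(\theta_i)$ is unbiased and has variance $\operatorname{Var}_\pi(\psi)/N$, as for a fully stored ensemble. There is no truncation or linearization error.

**Memory footprint.** The signed SRFT with $\rho=1/16$ uses $2.5p+O(s)$ data-independent numbers and $Ns$ data-dependent bits. The former can be shared by any number of posteriors.

**Time footprint.** Each member is decoded in $O((p+s)\log s)$ time. Its linearized prediction needs only a sketch of the test Jacobian $\mathbf J(x)$, since $\mathbf J(x)S_g^\top c=(S_g\mathbf J(x)^\top)^\top c$.

**Training in the sketch.** Consider any measurable loss, and any sublevel set with prior mass at least $e^{-\Gamma}$. By Lemma 3.5, the row space of either sketch contains a point of that set with probability at least $1-\delta$.

## 4 Related work

**Low-memory Laplace approximations.** Sketched Lanczos (Miani et al., 2024) is our starting point. Antorán et al. (2023) and Miani et al. (2025) draw linearized Gaussian samples without storing eigenvectors, and obtain each as a dense vector. Subspace inference (Izmailov et al., 2019; Flynn et al., 2026) restricts the posterior to a data-dependent subspace. Our subspace is oblivious, and our samples follow the unrestricted posterior.

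**Random subspaces.** Li et al. (2018) observed that networks can be trained in small random subspaces, including ones generated by the Fastfood transform. The signed SRFT also resembles VeRA (Kopiczko et al., 2024), which trains diagonal scalings of frozen random matrices. Larsen et al. (2022) study the threshold dimension through the escape theorem of Gordon (1988). As they note, its converse (Amelunxen et al., 2014) only guarantees meeting a convex hull.

The closest results for arbitrary sets use dense randomness. Klartag and Regev (2011) show that a uniformly random subspace of dimension $p/2$ samples spherical sets of measure $e^{-p^{1/3}}$. Neeman (2014) proves that half-spaces are extremal for Gaussian vectors whose cross-covariances are nonnegative multiples of the identity. Applied to nonnegative coefficient vectors, his inequality implies that a dense Gaussian sketch with $(4+o(1))\gamma$ rows meets a given set of mass $e^{-\gamma}$. His hypothesis fails for our cross-covariances $M(c)M(c')^\top$. We know of no earlier guarantee of this kind for a fast transform.

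**Channel simulation.** It is classical that shared randomness allows a sample to be stored in about $\mathrm{KL}(\pi\|\mu)$ nats (Harsha et al., 2010; see Hill et al., 2026, for recent refinements). Havasi et al. (2019) apply this to networks. Those schemes store an index into an unstructured codebook, and Zhao and Li (2025) use linear codes for additive exchangeable noise channels. Compression alone is therefore not our contribution. What is new is that one fast real-linear decoder serves all targets, at the optimal dimension.

**Techniques.** Revealing Gaussian disorder along a Brownian path is an idea used for partition functions by Comets and Neveu (1995) and for noise stability by Eldan (2015). Condition (5) is a version of the metric uncertainty relations of Fawzi et al. (2013), which build on Indyk (2007). Hashing combined with a subsampled Fourier matrix appears in Nelson et al. (2014).

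## 5 Lower bounds

Choose $a$ so that a standard normal variable exceeds $a$ with probability $e^{-\Gamma}$. For a unit vector $y$, let $\pi_y$ be $\mu$ conditioned on $\langle y,\theta\rangle\ge a$. Its density is at most $e^\Gamma$. Asymptotics in this section refer to $\Gamma\to\infty$ and $p/\Gamma\to\infty$, so that $a^2=(2-o(1))\Gamma$.

**Proposition 5.1.** Let $S$ be any random $s\times p$ matrix. Suppose that, for every unit $y$, it can be coupled with $\theta\sim\pi_y$ so that $\theta$ lies in its row space with probability at least $1/2$. Then:

1. $s\ge(2-o(1))\Gamma$.
2. If $S$ is a locally Lipschitz function of $P$ real numbers for each value of a discrete seed, then $P+s\ge p$.
3. If $S$ has the form (3), the coefficients lie in $T$, and $s\le(2+\varepsilon)\Gamma$, then $(V,h)$ is $\eta$-flat with $\eta^2\le\varepsilon/2+o(1)$.

*Proof.* (1) Let $\Pi$ be the projection onto the row space. If $\theta$ lies in it, then $a\le\|\Pi y\|\|\theta\|$. Under $\pi_y$ we have $\|\theta\|^2/p\to1$ in probability. So $p\|\Pi y\|^2\ge(2-o(1))\Gamma$ with probability at least $1/2-o(1)$, uniformly in $y$.

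Now take $y$ uniform on the sphere and independent of $S$. Given $S$, the variable $p\|\Pi y\|^2$ has mean at most $s$ and variance at most $2s$. It exceeds $s+3\sqrt s$ with probability at most $2/9$. Hence $s+3\sqrt s\ge(2-o(1))\Gamma$.

(2) All possible vectors $S^\top c$ lie in countably many locally Lipschitz images of $\mathbb R^{P+s}$. These are null sets if $P+s<p$.

(3) Put $x=Vy$. Then $\max_{c\in T}\langle y,S_g^\top c\rangle=\sum_b\|x_b\|\chi_b$, where the $\chi_b$ are independent chi variables with $d$ degrees of freedom. This sum has mean at most $\sqrt d\sum_b\|x_b\|$ and variance at most 1. It reaches $a$ with probability at least $1/2$, so $\sqrt d\sum_b\|x_b\|\ge a-2$. Therefore
$$\sum_b\big(\|x_b\|-m^{-1/2}\big)^2\le2-\frac{2(a-2)}{\sqrt s}\le\frac\varepsilon2+o(1).\qquad∎$$

Part 2 shows why continuous noise is needed: an SRFT with only discrete randomness has $P=0$. Part 3 is a converse to Lemma 3.8. For sketches (3) with large $m$ and $d$, handling all half-spaces at nearly optimal size is enough to handle all posteriors at nearly optimal size.

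## 6 Conclusion

A sketch with essentially the memory and running time of an SRFT can represent samples from any posterior. The number of coefficients is governed by the information gain and does not depend on the number of parameters. At a further polylogarithmic cost, a fast transform attains the best worst-case size available to any oblivious linear sketch.

**Limitations.** Decoding is fast, but encoding is not. Algorithm 1 may take exponentially many rounds, and the functions $z_t$ are high-dimensional integrals. An efficient encoder remains open even for Laplace posteriors. Our summary is a new one, and we do not extract samples from the output of Sketched Lanczos. Singular laws such as $\mathcal N(0,I-UU^\top)$ must be regularized first. The constants $C$ and $C_\varepsilon$ are large, and we report no experiments.

## A Capture and sampling

### A.1 Proof of "Capturing large sets" Lemma

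Let $\mathcal E$ be the event in Lemma 3.5. We prove that, for every $\lambda>0$,
$$\Pr(\mathcal E)\le\Big(\int\varphi\,d\mu\Big)^{-\lambda}\exp\Big(-\frac{\lambda\Psi}{1+\lambda}\Big). \tag{6}$$
The lemma follows by taking $1+\lambda=\sqrt{\Psi/\gamma}$.

**Smoothing.** We may assume that $\varphi$ is smooth, has bounded derivatives and satisfies $0<\inf\varphi\le\varphi\le1$. Indeed, such functions approximate any given $\varphi$ in $L^1(\mu)$. Each $M(c)g$ has law $\mu$, so the averages $\int\varphi(M(c)g)\,d\sigma$ then converge in $L^1$. Since $\mathcal E$ is defined by a strict inequality, (6) passes to the limit.

**The free energy.** Write $g=B_1$ for a standard Brownian motion $B$ in $\mathbb R^P$. Let $F(t,z)=\mathbb E\,\varphi(z+\sqrt{1-t}\,Z)$ with $Z\sim\mu$. For $x\in\mathbb R^P$ and $\tau>0$, define
$$U_c(t,x)=\log F(t,M(c)x)\le0,\qquad \Phi_\tau(t,x)=\tau\log\int e^{U_c(t,x)/\tau}\,d\sigma(c),$$
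and set $\Phi_0\equiv0$. Let $\nu_\tau$ be the Gibbs measure with $d\nu_\tau\propto e^{U_c/\tau}d\sigma$. It depends on $(t,x)$, and we write $\mathbb E_\tau$ for its expectation.

The equality case of (1) gives $\Phi_\tau=\mathbb E_\tau U_c-\tau\,\mathrm{KL}(\nu_\tau\|\sigma)$. For $0\le\tau'\le\tau$ we also have $\Phi_{\tau'}\ge\mathbb E_\tau U_c-\tau'\,\mathrm{KL}(\nu_\tau\|\sigma)$. This follows from (1) if $\tau'>0$, and from $U_c\le0$ if $\tau'=0$. Hence
$$\Phi_{\tau'}-\Phi_\tau\ge(\tau-\tau')\,\mathrm{KL}(\nu_\tau\|\sigma). \tag{7}$$

**The drift.** Let $u_c=(\nabla\log F)(t,M(c)x)$ and $a_c=\nabla_xU_c=M(c)^\top u_c$. The function $F$ solves the backward heat equation, and $M(c)M(c)^\top=I$. Therefore $\|a_c\|=\|u_c\|$ and $(\partial_t+\frac12\Delta_x)U_c=-\frac12\|a_c\|^2$. Differentiating under the integral gives $\nabla\Phi_\tau=\mathbb E_\tau a_c$ and
$$\Big(\partial_t+\frac12\Delta\Big)\Phi_\tau=-\frac12\mathbb E_\tau\|a_c\|^2+\frac1{2\tau}\Big(\mathbb E_\tau\|a_c\|^2-\|\mathbb E_\tau a_c\|^2\Big).$$

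Suppose $\mathrm{KL}(\nu_\tau\|\sigma)\le K\le\Lambda$. For every unit $e$, Cauchy–Schwarz and (4) give
$$\langle e,\mathbb E_\tau a_c\rangle^2=\big(\mathbb E_\tau\langle M(c)e,u_c\rangle\big)^2\le(1-w(K))\,\mathbb E_\tau\|a_c\|^2.$$
The same bound therefore holds for $\|\mathbb E_\tau a_c\|^2$. If in addition $\tau=w(K)/(1+\lambda)$, we obtain
$$\Big(\partial_t+\frac12\Delta\Big)\Phi_\tau\ge\frac\lambda2\,\mathbb E_\tau\|a_c\|^2\ge\frac\lambda2\|\nabla\Phi_\tau\|^2. \tag{8}$$

**Lowering the temperature.** Fix an integer $n$. For $1\le j\le n$ put $K_j=j\Lambda/n$ and $\tau_j=w(K_j)/(1+\lambda)$, and put $\tau_{n+1}=0$. For $1\le j\le n+1$ define
$$D_j=\sum_{i<j}(\tau_i-\tau_{i+1})K_i,\qquad Y^j_t=\Phi_{\tau_j}(t,B_t)-D_j.$$
Summation by parts shows that $D:=D_{n+1}=\frac\Lambda n\sum_{j\le n}\tau_j$. Note that $Y^1_0=\log\int\varphi\,d\mu$ and $Y^{n+1}\equiv-D$.

Define stopping times by $t_0=0$ and
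$$t_j=\inf\{t\in[t_{j-1},1]:Y^{j+1}_t\ge Y^j_t\}\wedge1,\qquad1\le j\le n.$$
For $t\in[t_{j-1},t_j)$ we have $\Phi_{\tau_{j+1}}-\Phi_{\tau_j}<(\tau_j-\tau_{j+1})K_j$ at $(t,B_t)$. This forces $\tau_j>\tau_{j+1}$, and (7) then gives $\mathrm{KL}(\nu_{\tau_j}\|\sigma)<K_j$. So (8) holds for $\tau_j$ throughout this interval.

Let $X=\sum_{j\le n}(Y^j_{t_j}-Y^j_{t_{j-1}})$. Put $b_t=\nabla\Phi_{\tau_j}(t,B_t)$ on $[t_{j-1},t_j)$ and $b_t=0$ from $t_n$ on. By Itô's formula and (8),
$$X\ge\int_0^1\langle b_t,dB_t\rangle+\frac\lambda2\int_0^1\|b_t\|^2dt.$$
Thus $e^{-\lambda X}$ is at most the final value of an exponential martingale, and
$$\mathbb E\,e^{-\lambda X}\le1. \tag{9}$$

**The final value.** We claim that $Y^1_0+X\le-D$ on $\mathcal E$. Whenever $t_j<1$, continuity gives $Y^j_{t_j}\le Y^{j+1}_{t_j}$. If $t_n<1$, telescoping gives $Y^1_0+X\le Y^{n+1}_{t_n}=-D$.

Otherwise, let $j$ be the first index with $t_j=1$. Telescoping gives $Y^1_0+X\le Y^j_1$. Since $\tau_j\le1$ and $\varphi\le1$, we have $\varphi^{1/\tau_j}\le\varphi$. On $\mathcal E$ it follows that
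$$Y^j_1\le\tau_j\log\int\varphi(M(c)g)\,d\sigma-D_j\le-\tau_j\Lambda-D_j\le-D.$$
The last step uses $D-D_j=\sum_{i=j}^n(\tau_i-\tau_{i+1})K_i\le\tau_j\Lambda$. This proves the claim.

By (9) and Markov's inequality, $\Pr(\mathcal E)\le e^{-\lambda(D+Y_0^1)}$. As $n\to\infty$, the Riemann sum $D$ tends to $\Psi/(1+\lambda)$, which proves (6). ∎

### A.2 Proof of "From capture to sampling" Lemma

Each $\theta_t$ has law $\mu$. So the output of round $t$ has sub-probability density $\min\{r_t,z_t\}=r_t-r_{t+1}$ with respect to $\mu$. The $L$ rounds together contribute $r_1-r_{L+1}$, and the failure probability is $\beta=\int r_{L+1}\,d\mu$. Step 3 contributes the remaining density $r_{L+1}$. Hence the output has law exactly $\pi$.

Let $A=\{r_{L+1}>0\}$. Since $r_{L+1}\le r_1$,
$$\beta\le\pi(A)\le\delta+e^\Gamma\mu(A).$$
If $\mu(A)<\delta e^{-\Gamma}$, this gives $\beta\le2\delta$.

Suppose instead that $\mu(A)\ge e^{-(\Gamma+\ell)}$. On $A$ we have $r_t>z_t$ for all $t\le L$, so a proposal in $A$ is always accepted. Failure therefore requires every $\theta_t$ to miss $A$. By Lemma 3.5 with $\varphi=\mathbf 1_A$ and $\gamma=\Gamma+\ell$, we have $\sigma\{c:S_g^\top c\in A\}\ge e^{-\Lambda}$ except with probability $\delta$. The proposals are independent given $g$, so
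$$\beta\le\delta+(1-e^{-\Lambda})^L\le2\delta.\qquad∎$$

## B Fast transforms

### B.1 Proof of "Capacity of the signed SRFT" Lemma

Split a unit vector $e$ into chunks $e_1,\dots,e_q$. Since $H\operatorname{diag}(c)$ is orthogonal,
$$1-\|M(c)e\|^2\ge\sum_j\|H_R\operatorname{diag}(c)e_j\|^2.$$
Let $A_j$ be the set of $c$ for which the $j$-th term is less than $\frac\rho2\|e_j\|^2$. By Theorem 2.3, $\sigma(A_j)\le e^{-\lambda}$ with $\lambda=k/40-\log4$.

Suppose $\mathrm{KL}(\nu\|\sigma)\le k/100$. Applying (1) to $\lambda\mathbf 1_{A_j}$ gives
$$\nu(A_j)\le\frac{k/100+\log2}{k/40-\log4}\le\frac12,$$
because $k\ge600$. So the $j$-th term has $\nu$-mean at least $\frac\rho4\|e_j\|^2$. Summing over $j$ proves (4) with $w\equiv\rho/4$ on $[0,k/100]$. ∎

### B.2 Proof of "Capacity of flat sketches" Lemma

Take $\eta<1$ and a unit noise direction $e$, viewed as a $Q\times d$ matrix. Let $V_b$ and $e_b$ be the rows of $V$ and $e$ in block $b$. Then
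$$M(c)e=\sum_bV_b^\top e_bc_b=:Ac$$
for a $p\times s$ matrix $A$. For $c\in T$ we have $\|c\|^2=m$ and $\|Ac\|\le1$.

**Reduction to a few linear forms.** Flatness gives $\|V_b\|\le m^{-1/2}+\eta\le2\eta$, so $\|A\|_F^2\le4\eta^2$. Let $\mathcal Y$ be the span of the left singular vectors of $A$ whose squared singular value exceeds $\eta/m$. Then $\dim\mathcal Y\le4\eta m$. For $c\in T$, the component of $Ac$ orthogonal to $\mathcal Y$ has norm at most $\sqrt\eta$.

Let $\mathcal N$ be a $\sqrt\eta$-net of the unit sphere of $\mathcal Y$ with
$$\log|\mathcal N|\le4\eta m\log(3/\sqrt\eta). \tag{10}$$
If $\mathcal Y=\{0\}$, take $\mathcal N=\{0\}$. In both cases, $\|Ac\|\le\max_{y\in\mathcal N}\langle y,Ac\rangle+2\sqrt\eta$.

For $y\in\mathcal N$, flatness lets us write $Vy=x+x'$, with $\|x_b\|\le m^{-1/2}$ for all $b$ and $\|x'\|\le\eta$. Define $v^y\in\mathbb R^s$ by $v^y_b=e_b^\top x_b$. Then $\|v^y\|^2\le1/m$, and
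$$\langle y,Ac\rangle\le\langle v^y,c\rangle+\sum_b\|x'_b\|\,\|e_b\|_F\le\langle v^y,c\rangle+\eta.$$
Put $W(c)=\max_{y\in\mathcal N}\langle v^y,c\rangle^2$. We have shown that $\|Ac\|\le\sqrt{W(c)}+3\sqrt\eta$. Both $\|Ac\|$ and $W(c)$ are at most 1, so
$$\|M(c)e\|^2\le W(c)+6\sqrt\eta\qquad\text{for all }c\in T. \tag{11}$$

**Spherical coefficients.** Let $d\ge4$ and $r=m(d-3)/2$. Fix $v=v^y$, and let $\zeta_b$ be the component of $c_b$ along $v_b$, or along any fixed direction if $v_b=0$. By Cauchy–Schwarz and the AM–GM inequality,
$$1-\langle v,c\rangle^2\ge\frac1m\sum_b(1-\zeta_b^2)\ge\prod_b(1-\zeta_b^2)^{1/m}.$$
Under $\sigma$, the $\zeta_b$ are independent with density $C_d(1-\zeta^2)^{(d-3)/2}$ on $[-1,1]$, where $C_d\le\sqrt{d/(2\pi)}$. Hence $\mathbb E(1-\zeta_b^2)^{-(d-3)/2}=2C_d\le\sqrt d$. Summing over the net gives
$$\int(1-W)^{-r}d\sigma\le|\mathcal N|\,d^{m/2}.$$

Suppose $\mathrm{KL}(\nu\|\sigma)\le K$. Jensen's inequality and (1), applied to $\psi=-r\log(1-W)$, give
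$$-r\log\Big(1-\int W\,d\nu\Big)\le K+\log|\mathcal N|+\frac m2\log d.$$
By (10), $\log|\mathcal N|\le9m/2$. We now use (11) and the inequality $e^{-u-u'}\ge e^{-u}-u'$ for $u,u'\ge0$. This proves (4) with
$$w(K)=e^{-K/r}-\kappa,\qquad\kappa=6\sqrt\eta+\frac{9+\log d}{d-3}.$$
When $\kappa<1/2$, take $\Lambda=r\log(1/(2\kappa))$. Then $w>0$ on $[0,\Lambda]$, and
$$\Psi=\frac s2\Big(1-\frac3d\Big)\Big(1-2\kappa-\kappa\log\frac1{2\kappa}\Big).$$
So $\Psi/s\to1/2$ as $\eta\to0$ and $d\to\infty$, uniformly in $m$.

**Sign coefficients.** Let $d=1$, so that $s=m$. Each $\sqrt m\,\langle v^y,c\rangle$ is 1-subgaussian, and therefore
$$\int e^{(1-\eta)mW/2}d\sigma\le|\mathcal N|\,\eta^{-1/2}.$$
By (1), (10), (11) and $m\ge\eta^{-2}$, condition (4) holds with
$$w(K)=1-\kappa'-\frac{2K}{(1-\eta)m},\qquad\kappa'=6\sqrt\eta+\frac{8\eta\log(3/\sqrt\eta)+\eta^2\log(1/\eta)}{1-\eta}.$$
For small $\eta$, take $\Lambda=(1-2\kappa')(1-\eta)m/2$. Then $w>0$ on $[0,\Lambda]$ and $\Psi=\Lambda/2$. So $\Psi/s\to1/4$ as $\eta\to0$. ∎

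### B.3 Proof of "Fast flat isometries" Lemma

**One chunk.** Let $n$ be the least power of two that is at least $C_1m\log^4m$, and let $\rho=c_1/\log^4n$. The constants $C_1$ and $c_1$ depend only on $\eta$ and are chosen below. For $m\ge m_0(\eta)$ we have
$$\log n\le2\log m,\qquad\sqrt{2\rho}\le\eta/4,\qquad k=\lfloor c_0\rho n/\log^4n\rfloor\ge1.$$
Take a $\rho$-good set $R$ and put $V_0=H_R^\top$. This matrix has orthonormal columns.

By (2), any $k$ rows of $V_0$ form a matrix of squared norm at most $2\rho$. Fix a unit $y\in\mathbb R^{|R|}$, and let $x$ be $V_0y$ with its $k$ entries of largest magnitude set to zero. Then
$$\|V_0y-x\|\le\sqrt{2\rho}\le\frac\eta4,\qquad\sum_ix_i^4\le\|x\|_\infty^2\le\frac{2\rho}k\le\omega:=\frac{4\log^4n}{c_0n}.$$

Choose $h(1),\dots,h(n)$ independently and uniformly from $\{1,\dots,m\}$, and let $\Delta=\sum_b(\|x_b\|^2-1/m)_+$. Each block mass $\|x_b\|^2$ has mean at most $1/m$ and variance at most $\omega/m$. So
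$$\mathbb E\Delta\le\sqrt{m\omega}\le\frac8{\sqrt{c_0C_1}}\le\frac{\eta^2}8$$
for $C_1$ large. Changing $h(i)$ changes $\Delta$ by at most $x_i^2$. McDiarmid's inequality therefore gives
$$\Pr(\Delta>\eta^2/4)\le\exp\big(-\eta^4/(32\omega)\big).$$

Take an $(\eta/4)$-net of the unit sphere of $\mathbb R^{|R|}$ with at most $(12/\eta)^{|R|}$ points. We have $|R|\,\omega\le2\rho n\omega=8c_1/c_0$. For $c_1$ small, a union bound shows that some $h$ gives $\Delta\le\eta^2/4$ at every net point. Fix this $h$.

The left side of (5) is the squared distance from $Vy$ to the set $\mathcal B=\{x:\|x_b\|\le m^{-1/2}\text{ for all }b\}$. Since $(\sqrt u-\sqrt{u'})_+^2\le(u-u')_+$, at each net point we have $\operatorname{dist}(x,\mathcal B)\le\sqrt\Delta\le\eta/2$. Restoring the removed entries adds at most $\eta/4$, and moving to an arbitrary unit $y$ adds at most $\eta/4$. Thus $(V_0,h)$ is $\eta$-flat.

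**Many chunks.** Let $V$ consist of the first $p$ columns of the block-diagonal matrix with $\lceil p/|R|\rceil$ copies of $V_0$. Use the same $h$ in every copy. Pad a unit $y\in\mathbb R^p$ with zeros and split it into chunks $y_j$. Then
$$\|(Vy)_b\|^2=\sum_{j:\,y_j\ne0}\|y_j\|^2\,\big\|\big(V_0y_j/\|y_j\|\big)_b\big\|^2,$$
which is a convex combination with weights independent of $b$. The function $u\mapsto(\sqrt u-m^{-1/2})_+^2$ is convex, so (5) for $V$ follows from (5) for $V_0$.

Finally, $Q=\lceil p/|R|\rceil\,n\le2p/\rho+n=O_\eta((p+m)\log^4m)$. The pair is determined by $R$ and $n$ hash values. Applying $V$ or $V^\top$ takes $Q/n$ Hadamard transforms of length $n$, which costs $O(Q\log m)$. ∎
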